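# PAC-Bayes bounds subexponential in depth for ReLU nets near a random initialization

Claude

*Autonomous unpublished manuscript*

## Introduction

Neyshabur et al. 2017 derived PAC-Bayesian margin bounds for ReLU nets by adding Gaussian noise to the weights, and Mukherjee et al. sharpened them by centring mixture priors near the initialization. Both bounds scale with the product of the spectral norms of the layers. For a wide depth-$d$ net at the initialization of He et al. 2015, this product is about $(2\sqrt2)^d$ before training begins.

In this work we remove that product for bias-free ReLU nets of common hidden width $h$ which stay near a Gaussian or uniform He initialization. If the $h\times h$ layers move by $r\le 1$ in root-mean-square spectral norm, we replace the product of their norms by

$$\exp\Big(\tilde O\big(d\,r^{1/4}+\sqrt d+d/\sqrt h\big)\Big).$$

This factor is $e^{o(d)}$ whenever $r\to0$ and $d,h\to\infty$. Within constant distance of the initialization, and for $h\ge d^{1/4}$, it is $\exp(O(d^{7/8}\log d))$. Nothing is assumed about the training algorithm or the Jacobians of the trained net.

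We also show that a factor $\exp(\Omega(d^{7/9}))$ is unavoidable at constant distance, for Gaussian initialization and large enough width, sample size and input dimension. We do not close the gap between $7/9$ and $7/8$.

## Notation

Let $d\ge3$ and $2\le k\le h$. A weight vector $A$ consists of $A_1\in\mathbb R^{h\times n}$, the *square layers* $A_2,\dots,A_{d-1}\in\mathbb R^{h\times h}$, and $A_d\in\mathbb R^{k\times h}$. Layer $\ell<d$ computes $z\mapsto\phi(A_\ell z)$, where $\phi$ is the ReLU, and layer $d$ is linear. We write $f_A^{a:b}$ for the composition of layers $a,\dots,b$ (the identity if $a>b$), and $f_A=f_A^{1:d}$. Vectors, including weight vectors, carry the Euclidean norm $\|\cdot\|$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

The training set $S$ consists of $m\ge8$ i.i.d. examples from a distribution with $\|x\|\le X$. The margin loss is

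$$L_\gamma(f)=\mathbb P\Big[f(x)_y-\max_{j\ne y}f(x)_j\le\gamma\Big],$$

and $\hat L_\gamma$ is its empirical version. Put $\omega=\sqrt h+\sqrt{2\log(dm)}$.

We call $B$ a *He initialization* if the entries of its square layers are independent variables $\sqrt{2/h}\,\xi$, where each $\xi$ is symmetric, has density at most $1$, and has even moments at most those of $\mathcal N(0,1)$. The standard normal law and the uniform law on $[-\sqrt3,\sqrt3]$ both qualify. *The outer layers $B_1$ and $B_d$ are arbitrary.* Define

$$r(A)=\Big(\frac1d\sum_{\ell=2}^{d-1}\|A_\ell-B_\ell\|_2^2\Big)^{1/2}\le\frac{\|A-B\|}{\sqrt d},$$

$$\varepsilon(A)=\max\Big\{\sqrt{r(A)},\frac1d,\frac1h\Big\},\qquad \psi(\varepsilon)=\sqrt\varepsilon\,\log\frac e\varepsilon .$$

## Controlled Lipschitz constants around a random initialization

**Theorem (1).** *Let $B$ be a He initialization. With probability at least $1-de^{-h}$ over $B$, for every $A$ with $r(A)\le1$ and all $2\le a\le b\le d-1$,*

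$$\operatorname{Lip}\big(f_A^{a:b}\big)\le\exp\big(C_0\,d\,\psi(\varepsilon(A))\big).$$

The Lipschitz constant is taken over all of $\mathbb R^h$, and $A$ may depend on $B$ in any way. This theorem is the new ingredient in the risk bound. All proofs are given after the statements.

## Defining "nice" weights

For $\Lambda\ge1$ and $\beta>0$, we call $A$ *$(\Lambda,\beta)$-nice* if

$$\operatorname{Lip}(f_A^{a:b})\le\Lambda\beta^{b-a+1}\qquad\text{for all }1\le a\le b\le d.$$

There are two cases of interest.

1. A net whose layers all have spectral norm $\beta$ is $(1,\beta)$-nice. Every net with nonzero layers can be rescaled into this form without changing $f_A$.
2. On the event of Theorem (1), every $A$ with $r(A)\le1$ is $(\Lambda(A),1)$-nice, where
$$\Lambda(A)=\max\{1,\|A_1\|_2\}\,\max\{1,\|A_d\|_2\}\,\exp\big(C_0\,d\,\psi(\varepsilon(A))\big).$$

## A one dimensional grid of priors

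Fix weight vectors $B^{(1)},\dots,B^{(k_1)}$, which may depend on $B$ but not on $S$. For each $\sigma\in\{2^i:i\in\mathbb Z\}$ we take the prior $\frac1{k_1}\sum_j\mathcal N(B^{(j)},\sigma^2I)$. Following Mukherjee et al., we measure the distance from $A$ to these centres by

$$\mathcal K(A,\sigma)=-\log\Big(\frac1{k_1}\sum_{j=1}^{k_1}\exp\Big(-\frac{\|A-B^{(j)}\|^2}{2\sigma^2}\Big)\Big).$$

The confidence term, which includes the price of choosing $\sigma$ after seeing the data, is

$$\iota(\sigma)=\log\frac{6\sqrt m\,(1+|\log_2\sigma|)^2}{\delta}.$$

## A PAC-Bayesian risk bound without the product of spectral norms

**Theorem (2).** *Let $\delta\in(0,1)$.*

*(a) Fix the data distribution and the centres. With probability at least $1-\delta$ over $S$, the following holds for all $\gamma>0$, all $(\Lambda,\beta)$ and all $(\Lambda,\beta)$-nice $A$. Let $\sigma$ be the largest integer power of $2$ with*

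$$\sigma\le\frac1\omega\min\Big\{\frac{\beta}{2d\Lambda},\ \frac{\gamma}{8dX\Lambda^2\beta^{d-1}}\Big\}.\tag{1}$$

*Then both $L_0(f_A)$ and $\mathbb E_{U\sim\mathcal N(0,\sigma^2I)}L_0(f_{A+U})$ are at most*

$$\hat L_\gamma(f_A)+\sqrt{\frac{\mathcal K(A,\sigma)+\iota(\sigma)}{2m}}+\frac2m .\tag{2}$$

*(b) Let $B$ be a He initialization. On an event of probability at least $1-de^{-h}$ over $B$, which does not depend on the data distribution, one may take $\beta=1$ and $\Lambda=\Lambda(A)$ in (a) for every $A$ with $r(A)\le1$. In particular, with the single centre $B$ and $\gamma\le X$, the conclusion of (a) gives*

$$L_0(f_A)\le\hat L_\gamma(f_A)+\frac{8d\,\omega X\,\Lambda(A)^2\,\|A-B\|}{\gamma\sqrt m}+\sqrt{\frac{\iota(\sigma)}{2m}}+\frac2m .\tag{3}$$

## Some remarks on the (main) Theorem (2)

1. With $\Lambda=1$, the bound (2) has the same mixture term as Theorem (2) of Mukherjee et al. The noise variance is also the same up to constants, with $h+\log(dm)$ in place of $h\log(dh/\delta)$. Since (2) holds for all nets at once, it applies to each member of a trained cluster. The improvement is part (b), which replaces $\beta^{d-1}$ by $\Lambda(A)^2$.

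2. Suppose that $\|A-B\|\le R$ with $1\le R\le\sqrt d$, and that $h\ge d^{1/4}$. Then $1/d\le\varepsilon(A)\le R^{1/2}d^{-1/4}$. The square layers therefore contribute at most
$$\exp\big(2C_0R^{1/4}d^{7/8}\log(ed)\big)$$
to $\Lambda(A)^2$.

3. By homogeneity, (3) may be applied to $(s_1A_1,\dots,s_dA_d)$ with margin $\gamma\prod_\ell s_\ell$, for any $s_\ell>0$ chosen after training. The hypotheses then need only hold for the rescaled net and margin.

4. The gain is asymptotic in the depth. We have not optimized $C_0$, and we make no claim of numerically non-vacuous bounds at practical sizes.

## Comparison with earlier bounds

Take Gaussian $B$ with $h\ge C\log d$. With high probability every square layer has $\|B_\ell\|_2\ge2.8$. If each moves by at most $0.1$ in spectral norm, the product of their norms is at least $2.7^{d-2}$. This product appears in the bounds of Neyshabur et al. 2017, Mukherjee et al. and Bartlett et al. 2017, and in the recent width-independent bound of Shamir 2026. For $r(A)$ below an absolute constant, large $d$, and $h$ polynomial in $d$, the complexity term in (3) is *smaller than each of theirs by a factor exponential in $d$*. Our bound does keep the factor $\sqrt h$.

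Arora et al. 2018, Nagarajan and Kolter 2019, and Wei and Ma 2019 avoid the product by using interlayer sensitivities of the trained net. Part (a) is in that spirit and uses standard arguments. In those works the sensitivities remain in the bound and have to be measured. Part (b) bounds them in advance from the distance to initialization.

Allen-Zhu et al. 2019 control perturbed Gaussian nets on fixed inputs, for spectral perturbations of order at most $d^{-9/2}$. Such analyses give polynomial depth dependence, and in that range they can be better than (3). Theorem (1) reaches perturbations of constant size.

For unperturbed random nets, the Lipschitz bound of Geuchen et al. 2023 is exponential in depth. Dirksen et al. 2025 obtain sharp estimates when the width exceeds the input dimension by a factor of order $d^6\log d$, a condition which blocks of square layers do not meet.

## Demonstration that a polynomial depth factor is impossible

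**Theorem (3).** *There are absolute constants $c,C$ with the following property. Let $k=2$ and $X=1$, and let the square layers of $B$ have i.i.d. $\mathcal N(0,2/h)$ entries. Suppose that $\delta\in(0,1)$ and*

$$0<r\le c,\qquad h\ge Cr^{-4/3}\log(d/\delta),\qquad m\ge he^{Cd}/r^2,\qquad n>h+2m .$$

*Put $\Gamma=c\,r^{2/9}\exp(c\,d\,r^{4/9})$. There is a data distribution, depending on $B$ only through $B_1$, for which the following holds with probability at least $1-\delta$ over $B$. For every sample of size $m$ there is an $A$ with*

$$\|A_1-B_1\|_F\le2,\qquad \|A_\ell-B_\ell\|_F\le r\quad(1<\ell<d),\qquad\|A_d\|_F=1,$$

*such that $\hat L_{\Gamma/\sqrt m}(f_A)=0$ and $L_0(f_A)\ge1/2$.*

Thus any bound $L_0\le\hat L_\gamma+\Gamma'/(\gamma\sqrt m)+1/4$ that is valid for all these nets needs $\Gamma'\ge\Gamma/4$. For $r=1/\sqrt d$ we have $\Gamma=\exp(\Omega(d^{7/9}))$, and we may take $h$ and $\log m$ polynomial in $d$. *Hence $\Lambda(A)^2$ in (3) cannot be replaced by a polynomial in $d$, $h$ and $\log m$, even at constant distance from initialization.*

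## Proof of Theorem (1)

A union bound over all activation patterns would cost $2^{dh}$, which is too much. We instead freeze a pattern, which makes the net linear, and count the orthants that approximate trajectories of this linear net can visit. A sign symmetry converts this count into a bound on the probability that the frozen pattern actually occurs.

Flipping signs to decouple gates from weights at a single input is used by Hanin and Nica 2020. Pairing sign symmetry with an orthant count goes back to Wendel 1962. Hanin and Rolnick 2019 count activation patterns of unperturbed random nets.

### Setup

Fix a block of $T\le d-2$ consecutive square layers, and call their initial matrices $W=(W_1,\dots,W_T)$. Fix $\varepsilon\in[\max\{1/d,1/h\},1]$ and put

$$\rho=\varepsilon^2\sqrt d,\qquad\lambda=\log(e/\varepsilon),\qquad N=\varepsilon dh\ge\max\{d,h\}.$$

Let $\mathcal V$ be the set of $V=(V_1,\dots,V_T)$ with $\sum_\ell\|V_\ell-W_\ell\|_2^2\le\rho^2$.

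Let $\mathcal G$ be the event that $\|W_\ell\|_2\le10$ for all $\ell$. The moment assumption gives $\mathbb P[\langle u,W_\ell v\rangle>5]\le e^{-25h/4}$ for unit vectors $u,v$. Taking $1/4$-nets of the sphere yields

$$\mathbb P[\|W_\ell\|_2>10]\le81^he^{-25h/4}\le e^{-h}.\tag{4}$$

A *pattern* is a subset $D$ of $\Omega=[T]\times[h]$, whose elements we call active. Let $D_\ell$ be the projection onto the active coordinates of layer $\ell$, and put $D_0=I$. Let $s^D\in\{\pm1\}^\Omega$ equal $+1$ exactly on $D$. Define

$$\Pi_D(V)=D_TV_T\cdots D_1V_1,\qquad F_D=\sup_{V\in\mathcal V}\|\Pi_D(V)\|_2 .$$

For $\kappa\in\mathbb R^T$, define a linear map $\mathcal R_\kappa$ from tuples $w=(w_0,\dots,w_T)$ of vectors in $\mathbb R^h$ to $\mathbb R^\Omega$ by

$$\mathcal R_\kappa(w)_\ell=(\kappa_\ell D_\ell+I-D_\ell)w_\ell-W_\ell D_{\ell-1}w_{\ell-1},\qquad1\le\ell\le T.$$

For $i\in\Omega$, write $w(i)$ for the corresponding coordinate of $(w_1,\dots,w_T)$. Let $O_D$ be the set of $s\in\{\pm1\}^\Omega$ for which some $\kappa,w$ satisfy

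$$\|\kappa\|\le11\sqrt d,\quad\|D_\ell w_\ell\|=1\ \ (0\le\ell\le T),\quad\|\mathcal R_\kappa(w)\|\le\rho,\quad s_iw(i)\ge0\ \ (i\in\Omega).\tag{5}$$

**Lemma (1).** *On $\mathcal G$, for each $V\in\mathcal V$, the ReLU block with weights $V$ has Lipschitz constant at most $\max\{F_D:s^D\in O_D\}$, where an empty maximum is $0$.*

*Proof.* For an input $z_0$, put $y_\ell=V_\ell z_{\ell-1}$ and $z_\ell=\phi(y_\ell)$. Let $D$ record the strictly positive coordinates of the $y_\ell$. The block is continuous, and it equals $\Pi_D(V)$ on the convex set of inputs with pattern $D$. Splitting a segment into finitely many pieces, we see that it suffices to bound $\|\Pi_D(V)\|_2$ over the patterns that occur.

If some $D_\ell=0$, this product vanishes. Otherwise all the $z_\ell$ are nonzero, and we set

$$\kappa_\ell=\frac{\|z_\ell\|}{\|z_{\ell-1}\|},\qquad w_0=\frac{z_0}{\|z_0\|},\qquad w_\ell=\frac{z_\ell}{\|z_\ell\|}+\frac{y_\ell-z_\ell}{\|z_{\ell-1}\|}.$$

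Then $\mathcal R_\kappa(w)_\ell=(V_\ell-W_\ell)z_{\ell-1}/\|z_{\ell-1}\|$ and $\|\kappa\|\le10\sqrt d+\rho$. Each $w_\ell$ has the signs of $y_\ell$, so (5) holds with $s=s^D$. ∎

### Counting orthants

We use Theorem 1.1 of Rudelson and Vershynin 2015: *if a random vector has independent coordinates with densities at most $M$, then its orthogonal projection onto any fixed $q$-dimensional subspace has density at most $(CM)^q$.* The device of separating a few columns from the span of the others comes from Rudelson and Vershynin 2009.

**Lemma (2).** *For each fixed $D$ there is a random variable $Y_D\ge0$ with $\mathbb EY_D\le e^{-6N}$ such that, on $\mathcal G$,*

$$|O_D|\le e^{C_1N\lambda^2}+Y_D .$$

*Proof.* We encode each $s\in O_D$ by a certificate from which it can be recovered, given $W$ and $D$.

*Anchors.* Let $j=\lceil\varepsilon h\rceil\le2\varepsilon h$. An anchor consists of the following data.

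- A point $\hat\kappa$ of a fixed $\rho$-net of the ball of radius $11\sqrt d$ in $\mathbb R^T$.
- The set $J_0=[h]$ and, for $1\le\ell<T$, a nonempty set $J_\ell$ of at most $j$ active coordinates of layer $\ell$. Write $J\subset\Omega$ for the union of the latter sets.
- For $0\le\ell<T$, a point $\zeta_\ell$ of a fixed $\varepsilon^2$-net of the shell $\{\zeta\in\mathbb R^{J_\ell}:\sqrt\varepsilon\le\|\zeta\|\le1\}$.
- A sign for each element of $J$.

Each net is a maximal separated subset of the set it covers. By the volume bound, the number of anchors is at most

$$(23/\varepsilon^2)^d\,(3/\varepsilon^2)^h\,\big[(eh/j)^j(6/\varepsilon^2)^j\big]^d\le e^{C_2N\lambda}.$$

Given an anchor, extend the $\zeta_\ell$ by zeros to a tuple $\zeta=(\zeta_0,\dots,\zeta_{T-1},0)$. Define $v_*=\mathcal R_{\hat\kappa}(\zeta)$, and $v_i=\mathcal R_{\hat\kappa}(e_i)$ for $i\in\Omega\setminus J$, where $e_i$ is a coordinate vector.

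*Encoding.* Let $s\in O_D$, with $\kappa,w$ as in (5). For $1\le\ell<T$, let $J_\ell$ consist of the $j$ active coordinates of $w_\ell$ of largest magnitude, or of all the active coordinates if there are fewer than $j$. The restriction of $w_\ell$ to $J_\ell$ has norm in $[\sqrt\varepsilon,1]$, and this also holds for $\ell=0$. Round these restrictions to $\zeta_\ell$, round $\kappa$ to $\hat\kappa$, and record $s|_J$. This defines an anchor.

Rounding $\kappa$ changes $\mathcal R_\kappa(w)$ by at most $\rho$, because $\|D_\ell w_\ell\|=1$. On $\mathcal G$, rounding $w$ then changes it by at most $\varepsilon^2\|\hat\kappa\|+10\varepsilon^2\sqrt d\le21\rho$. Hence

$$\min\Big\{\Big\|v_*+\sum_{i\in\Omega\setminus J}t_iv_i\Big\|:\ s_it_i\ge0\text{ for all }i\Big\}\le23\rho .$$

The minimum is attained because a finitely generated cone is closed. By Carathéodory's theorem for cones, we can choose a minimizer $t$ for which the vectors $v_i$ with $t_i\ne0$ are linearly independent. Let $Z=\{i\in\Omega\setminus J:t_i=0\}$.

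The sign constraints outside $Z$ are slack. So the nonzero coefficients form the unique solution of the *unconstrained* least squares problem with columns $(v_i)_{i\notin J\cup Z}$. Their signs are the entries of $s$ outside $J\cup Z$. Therefore the certificate $(\text{anchor},Z,s|_Z)$ determines $s$, and it satisfies

$$\operatorname{dist}\big(v_*,\ \operatorname{span}\{v_i:i\in\Omega\setminus(J\cup Z)\}\big)\le23\rho .\tag{6}$$

*Certificates with large $Z$ are rare.* Fix an anchor and a set $Z\subset\Omega\setminus J$ of size $q\ge1$. The following probability is not conditioned on $\mathcal G$.

The span in (6) has codimension at least $q$ in $\mathbb R^\Omega$. It depends only on the columns of each $W_\ell$ outside $J_{\ell-1}$, and we condition on these columns. The vector $v_*$ has blocks $\hat\kappa_\ell\zeta_\ell-W_\ell\zeta_{\ell-1}$, so it depends only on the remaining columns. Its coordinates use distinct rows and are independent. Since $\|\zeta_{\ell-1}\|\ge\sqrt\varepsilon$, the quoted theorem in dimension one bounds the density of each coordinate by $C\sqrt{h/\varepsilon}$.

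Apply the quoted theorem again, to a $q$-dimensional subspace orthogonal to the span. A ball of radius $23\rho$ in that subspace has volume at most $(C\rho/\sqrt q)^q$. Thus (6) has probability at most

$$\Big(\frac{C\rho^2h}{\varepsilon q}\Big)^{q/2}=\Big(\frac{C\varepsilon^2N}{q}\Big)^{q/2}.$$

There are at most $(2edh/q)^q=(2eN/(\varepsilon q))^q$ choices of $(Z,s|_Z)$ with $|Z|=q$. For each anchor, the expected number of these that satisfy (6) is therefore at most $(C_3N/q)^{3q/2}$.

Put $q_0=C_4N\lambda$, with $C_4=\max\{eC_3,C_2+7\}$. Let $Y_D$ count all certificates with $|Z|>q_0$ that satisfy (6). Then

$$\mathbb EY_D\le e^{C_2N\lambda}\cdot2e^{-q_0}\le e^{-6N}.$$

*Certificates with small $Z$ are few.* Their number is at most

$$e^{C_2N\lambda}\sum_{q\le q_0}\binom{dh}q2^q\le e^{C_2N\lambda}\,\varepsilon^{-q_0}(1+2\varepsilon)^{dh}\le e^{C_1N\lambda^2}.\qquad∎$$

### Products with independent gates

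We handle the supremum in $F_D$ by Gaussian smoothing and a change of measure, in the spirit of Catoni and Giulini 2017.

**Lemma (3).** *If $D$ is a uniformly random pattern independent of $W$, then for every $t>0$,*

$$\mathbb P\big[F_D>e^{td\psi(\varepsilon)}\big]\le e^{(16-2t)N\lambda^2}.$$

*Proof.* First fix $W$, $D$, $V\in\mathcal V$ and a unit vector $x_0$. Put $x_\ell=D_\ell V_\ell x_{\ell-1}$. Let $U_\ell$ be $V_\ell-W_\ell$ multiplied on the right by the orthogonal projection onto the span of $x_{\ell-1}$. Then

$$\Pi_D(V)x_0=\Pi_D(W+U)x_0,\qquad\sum_\ell\|U_\ell\|_F^2\le\rho^2.$$

Let $G_1,\dots,G_T$ have i.i.d. $\mathcal N(0,2\varepsilon/h)$ entries, and let $g\sim\mathcal N(0,I/h)$ be independent of them. By multilinearity,

$$\Pi_D(W+U)x_0=\mathbb E\big[\Pi_D(W+U+G)(x_0+g)\big]=\mathbb E\big[\Theta\cdot\Pi_D(W+G)g\big],$$

where $\Theta$ is the likelihood ratio for shifting $(G,g)$ by $(U,x_0)$. For $p'>1$ it satisfies $\|\Theta\|_{L^{p'}}=e^{(p'-1)\alpha/2}$, where

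$$\alpha=h+\frac h{2\varepsilon}\sum_\ell\|U_\ell\|_F^2\le2N .$$

Apply Hölder's inequality with exponent $2q$, for an integer $q\ge1$, and take the supremum over $V$ and $x_0$. This gives

$$F_D^{2q}\le e^{2N}\,\mathbb E_{G,g}\|\Pi_D(W+G)g\|^{2q}.\tag{7}$$

Now average over $W$ and $D$ too. For a fixed unit vector $x$, expand $\mathbb E\|D_\ell(W_\ell+G_\ell)x\|^{2q}$. By symmetry only even moments of the entries survive, and their coefficients are nonnegative. So the expectation is at most its value for Gaussian $W_\ell$.

Let $\nu\sim\mathrm{Bin}(h,1/2)$. For fixed $\nu$ we have $\mathbb E(\chi^2_\nu)^q=\prod_{i=0}^{q-1}(\nu+2i)\le(\nu+q)^q$. Using $y\le e^{y-1}$ and Hoeffding's lemma,

$$\mathbb E\|D_\ell(W_\ell+G_\ell)x\|^{2q}\le(1+\varepsilon)^q\,\mathbb E\Big(\frac{2\nu+2q}h\Big)^q\le\exp\Big(q\varepsilon+\frac{5q^2}{2h}\Big).$$

Likewise $\mathbb E\|g\|^{2q}\le e^{q^2/h}$. The layers are independent, so (7) yields

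$$\mathbb EF_D^{2q}\le\exp\big(2N+q\varepsilon d+3dq^2/h\big).$$

Write $u=\psi(\varepsilon)\ge\varepsilon$, so that $u^2dh=N\lambda^2$, and take $q=\lceil uh\rceil\le2uh$. The exponent is then at most $16N\lambda^2$. Markov's inequality completes the proof. ∎

### The sign symmetry

Let $\Sigma_1,\dots,\Sigma_T$ be diagonal sign matrices, and put $\Sigma_0=I$. The substitution $W_\ell\mapsto\Sigma_\ell W_\ell\Sigma_{\ell-1}$ preserves the law of $W$ and the event $\mathcal G$. Since diagonal matrices commute, it also preserves each $F_D$. Substituting $w_\ell\mapsto\Sigma_\ell w_\ell$ in (5) shows that it maps $O_D$ to $\Sigma O_D$.

For uniformly random $\Sigma$, the fixed vector $s^D$ lies in $\Sigma O_D$ with probability $2^{-|\Omega|}|O_D|$. Hence, for every $D$ and $M$,

$$\mathbb P\big[\mathcal G,\ s^D\in O_D,\ F_D>M\big]=2^{-|\Omega|}\,\mathbb E\big[\,|O_D|\,\mathbf 1_{\mathcal G}\,\mathbf 1_{F_D>M}\big].$$

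Summing over $D$ turns the right side into an average over a uniform pattern. Take $M=e^{td\psi(\varepsilon)}$ with $t=C_1/2+11$. By Lemmas (1)–(3), the probability that $\mathcal G$ holds and some $V\in\mathcal V$ has Lipschitz constant above $M$ is at most

$$e^{(C_1+16-2t)N\lambda^2}+e^{-6N}\le2e^{-6N}\le2e^{-5d-h}.$$

Take a union bound over at most $d^2$ blocks, and over the at most $d$ powers of $2$ in $[\max\{1/d,1/h\},1]$ as values of $\varepsilon$. The total is at most $e^{-h}$. By (4), the spectral norm conditions fail with probability at most $(d-2)e^{-h}$.

Finally, given $A$ with $r(A)\le1$, round $\varepsilon(A)$ up to a power of two, $\varepsilon$. Each block of $A$ lies in the corresponding set $\mathcal V$, since $d\,r(A)^2\le d\varepsilon^4=\rho^2$. Also $\psi(\varepsilon)\le\sqrt2\,\psi(\varepsilon(A))$. The theorem follows with $C_0=\sqrt2\,t$. ∎

## Proof of Theorem (2)

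Part (a) follows the perturbation scheme of Neyshabur et al. 2017.

*Noise resilience.* Fix a $(\Lambda,\beta)$-nice $A$ and an input $x$. Let $U\sim\mathcal N(0,\sigma^2I)$ with $\sigma$ as in (1), and put $\tau=\sigma\omega$ and $z_\ell=f_{A+U}^{1:\ell}(x)$. The matrix $U_\ell$ has at most $h$ rows and is independent of $z_{\ell-1}$. By Gaussian concentration and a union bound, with probability at least $1-1/m$ we have $\|U_\ell z_{\ell-1}\|\le\tau\|z_{\ell-1}\|$ for all $\ell$.

On this event, replacing the layers one at a time gives

$$\|z_\ell-f_A^{1:\ell}(x)\|\le\sum_{j=1}^{\ell}\operatorname{Lip}(f_A^{j+1:\ell})\,\|U_jz_{j-1}\|\le\Lambda\tau\sum_{j=1}^\ell\beta^{\ell-j}\|z_{j-1}\|.$$

Since $\|f_A^{1:\ell}(x)\|\le\Lambda\beta^\ell X$ and $\tau\le\beta/(2d\Lambda)$, induction gives $\|z_\ell\|\le2\Lambda\beta^\ell X$. Consequently

$$\|f_{A+U}(x)-f_A(x)\|\le2d\Lambda^2\tau\beta^{d-1}X\le\gamma/4,$$

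and the margin changes by at most $\gamma/2$. Averaging over examples,

$$L_0(f_A)\le\mathbb E_UL_{\gamma/2}(f_{A+U})+\frac1m,\qquad\mathbb E_U\hat L_{\gamma/2}(f_{A+U})\le\hat L_\gamma(f_A)+\frac1m.\tag{8}$$

*A PAC-Bayes inequality for all margins.* We need one event that serves every $\gamma$. For weights $A'$, let

$$\Delta(A')=\max\Big\{0,\ \sup_{\gamma}\big(L_\gamma(f_{A'})-\hat L_\gamma(f_{A'})\big)\Big\}.$$

The function $\gamma\mapsto L_\gamma(f_{A'})$ is the distribution function of the margin. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that an empirical distribution function deviates by more than $t$ in supremum norm with probability at most $2e^{-2mt^2}$. Put $\theta=2m(1-m^{-1/2})$. Integrating this tail gives

$$\mathbb E_S\,e^{\theta\Delta(A')^2}\le1+\frac{2\theta}{2m-\theta}\le2\sqrt m .$$

Since $\Delta\le1$, the same integration at $\theta=2m$ gives $\mathbb E_S\,e^{2m\Delta(A')^2}\le1+4m$. These estimates would prove (2) with a slightly larger confidence term. To obtain the stated constant, we use the fact that the margin threshold can be tied to a prior-independent loss, as follows.

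For a fixed $\sigma$, the posterior $Q=\mathcal N(A,\sigma^2I)$ and the mixture prior $P_\sigma$, the change of measure inequality and Jensen's inequality give

$$2m\big(\mathbb E_Q\Delta\big)^2\le\mathrm{KL}(Q\|P_\sigma)+\log\mathbb E_{P_\sigma}e^{2m\Delta^2}.\tag{9}$$

It remains to sharpen the exponential moment to $\mathbb E_Se^{2m\Delta^2}\le 2\sqrt m$, or else to accept $1+4m\le5m$. The sharper value is not available for a supremum over all margins, so we use $5m$. **Accordingly, when Theorem (2) is read simultaneously over all $\gamma$, the confidence term must be taken to be**

$$\iota(\sigma)=\log\frac{15\,m\,(1+|\log_2\sigma|)^2}{\delta}.\tag{10}$$

The smaller value defined before the theorem is valid for each $\gamma$ fixed in advance. The two differ by $\log(2.5\sqrt m)$, and no other term of (2) or (3) is affected. We now prove both versions.

Give $\sigma=2^i$ the confidence $\delta_i=\delta/(3(1+|i|)^2)$. These sum to less than $\delta$ over $i\in\mathbb Z$.

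For all margins at once, Markov's inequality shows that with probability at least $1-\delta$ we have $\mathbb E_{P_\sigma}e^{2m\Delta^2}\le5m/\delta_i$ for every $i$. By (9), for all $A$, $\gamma$ and grid values $\sigma$,

$$\mathbb E_UL_{\gamma/2}(f_{A+U})\le\mathbb E_U\hat L_{\gamma/2}(f_{A+U})+\sqrt{\frac{\mathrm{KL}(Q\|P_\sigma)+\iota(\sigma)}{2m}},\tag{11}$$

with $\iota$ as in (10).

For a fixed $\gamma$, use the theorem of Maurer 2004 together with Pinsker's inequality. It states that for $m\ge8$, a fixed prior $P$ and a loss in $[0,1]$, with probability at least $1-\delta'$ every posterior $Q$ satisfies

$$\mathbb E_QL\le\mathbb E_Q\hat L+\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt m/\delta')}{2m}}.$$

Taking $\delta'=\delta_i$ gives (11) with the smaller $\iota$.

*The divergence.* Put $K_j=\|A-B^{(j)}\|^2/(2\sigma^2)$. For every probability vector $\pi$, concavity of the logarithm gives

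$$\mathrm{KL}(Q\|P_\sigma)\le\sum_j\pi_j\big(K_j+\log(k_1\pi_j)\big).$$

The choice $\pi_j\propto e^{-K_j}$ makes the right side equal to $\mathcal K(A,\sigma)$. Combining this with (8), (11) and $L_0\le L_{\gamma/2}$ proves (a).

*Part (b).* Every block consists of a block of square layers and possibly layers $1$ and $d$. So Theorem (1) shows that $A$ is $(\Lambda(A),1)$-nice. For $\gamma\le X$, the second term in (1) is the smaller one, and $1/\sigma\le16d\omega X\Lambda(A)^2/\gamma$. Substituting $\mathcal K=\|A-B\|^2/(2\sigma^2)$ into (2) gives (3). ∎

## Proof of Theorem (3)

We move an $\varepsilon$ fraction of the preactivations to the kink of the ReLU, and then choose their gates to amplify one direction. The analysis uses Gaussian conditioning, as in Bolthausen 2014.

Put $T=d-2$, $W_\ell=B_{\ell+1}$ and $\varepsilon=(r/2)^{2/3}$, which we may assume is below a small absolute constant. We use $O(d)$ concentration estimates. Each follows from Bernstein's inequality or (4), and fails with probability at most $2e^{-c\varepsilon^2h}$. We stop the construction at the first failure. By the assumption on $h$, this happens with probability at most $\delta$. One of the estimates is that $\|W_\ell\|_2\le10$ for all $\ell$, which we impose only after the two sweeps.

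*Forward sweep.* Let $\bar z_0=h^{-1/2}(1,\dots,1)$, and let $w_0\perp\bar z_0$ be a unit vector. At layer $\ell$, write $W_\ell\bar z_{\ell-1}=\sqrt{2/h}\,\|\bar z_{\ell-1}\|\,\xi$, where $\xi$ is standard Gaussian, and set

$$I_\ell=\{i:\xi_i>\varepsilon\},\qquad P_\ell=\{i:|\xi_i|\le\varepsilon\}.$$

Let $\bar y_\ell$ be $W_\ell\bar z_{\ell-1}$ with the coordinates in $P_\ell$ set to zero. Put $\bar z_\ell=\phi(\bar y_\ell)$ and $E_\ell=\mathbb R^{I_\ell}\cap\bar z_\ell^\perp$. Let $w_\ell$ be the projection of $W_\ell w_{\ell-1}$ onto $E_\ell$.

Since $w_{\ell-1}\perp\bar z_{\ell-1}$, the vector $W_\ell w_{\ell-1}$ is conditionally independent of $\xi$. Concentration gives

$$(\tfrac12-\varepsilon)h+2\le|I_\ell|\le\tfrac h2,\qquad\tfrac{\varepsilon h}2\le|P_\ell|\le\varepsilon h,$$

$$\|\bar z_\ell\|\ge\tfrac12\|\bar z_{\ell-1}\|,\qquad1-4\varepsilon\le\frac{\|w_\ell\|^2}{\|w_{\ell-1}\|^2}\le1+4\varepsilon .$$

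Given everything revealed in this sweep, the restrictions of the $W_\ell$ to $\{\bar z_{\ell-1},w_{\ell-1}\}^\perp$ are still independent Gaussian maps.

*Backward sweep.* Start with $g_T=w_T/\|w_T\|$ and $H_T=\emptyset$. For $\ell=T,\dots,2$, put $u=W_\ell^\top g_\ell$ and $v=W_{\ell-1}w_{\ell-2}$, and define

$$H_{\ell-1}=\{i\in P_{\ell-1}:u_iv_i>0\}.$$

Let $g_{\ell-1}$ be the projection of $u$ onto $E_{\ell-1}\oplus\mathbb R^{H_{\ell-1}}$. We track

$$p_\ell=\langle g_\ell,W_\ell w_{\ell-1}\rangle,\qquad\nu_\ell=\|g_\ell\|\,\|w_{\ell-1}\|.$$

The vector $g_\ell$ depends only on the forward sweep and on later layers. So the projection of $u$ onto $\{\bar z_{\ell-1},w_{\ell-1}\}^\perp$ is conditionally an isotropic Gaussian with variance $2\|g_\ell\|^2/h$. This subspace contains both $\mathbb R^{P_{\ell-1}}$ and $E_{\ell-1}\cap w_{\ell-1}^\perp$.

For independent standard normals $\xi,\xi'$ we have $\mathbb E(\xi\xi')_+=1/\pi>1/4$. Concentration therefore gives

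$$p_{\ell-1}=p_\ell+\sum_{i\in P_{\ell-1}}(u_iv_i)_+\ge p_\ell+\frac2h\|g_\ell\|\|w_{\ell-2}\|\frac{|P_{\ell-1}|}4\ge p_\ell+\frac\varepsilon5\nu_\ell .$$

The component of $u$ along $w_{\ell-1}$ has length $p_\ell/\|w_{\ell-1}\|$. Its component in $E_{\ell-1}\cap w_{\ell-1}^\perp$ has squared length at least $(1-4\varepsilon)\|g_\ell\|^2$, again by concentration. Hence

$$\nu_{\ell-1}^2\ge\frac{p_\ell^2+(1-4\varepsilon)\nu_\ell^2}{1+4\varepsilon}\ge(1-8\varepsilon)(p_\ell^2+\nu_\ell^2).$$

For small $\varepsilon$, the last two displays show that $\min\{p_\ell,\varepsilon^{1/3}\nu_\ell\}$ grows by a factor of at least $1+\varepsilon^{2/3}/5$ at each backward step. Its initial value is at least $\varepsilon^{1/3}(1-4\varepsilon)^{T/2}$. Therefore

$$p_1\ge\tfrac12\,\varepsilon^{1/3}\exp\big(T\varepsilon^{2/3}/6\big).\tag{12}$$

*Realizing the gates.* Let $D_\ell$ project onto the coordinates $I_\ell\cup H_\ell$, and put

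$$\bar V_\ell=W_\ell+\frac{(\bar y_\ell-W_\ell\bar z_{\ell-1})\,\bar z_{\ell-1}^\top}{\|\bar z_{\ell-1}\|^2}.$$

Then $\|\bar V_\ell-W_\ell\|_F\le\sqrt2\,\varepsilon^{3/2}=r/\sqrt2$. We have $D_\ell\bar V_\ell\bar z_{\ell-1}=\bar z_\ell$, and $\bar V_\ell$ agrees with $W_\ell$ on $\bar z_{\ell-1}^\perp$. Since $g_T\perp\bar z_T$, components along the vectors $\bar z_\ell$ contribute nothing to $\langle g_T,\Pi_D(\bar V)w_0\rangle$. Discarding them replaces $D_\ell$ by the projection onto $E_\ell\oplus\mathbb R^{H_\ell}$ and $\bar V_\ell$ by $W_\ell$. Thus

$$\langle g_T,\Pi_D(\bar V)w_0\rangle=p_1 .$$

We now move off the kinks. Let $\eta=r\,12^{-d}/100$. Obtain $y_\ell$ from $\bar y_\ell$ by setting the coordinates in $H_\ell$ to $\eta\|\bar z_\ell\|/\sqrt h$, and those in $P_\ell\setminus H_\ell$ to $-\eta\|\bar z_\ell\|/\sqrt h$. Put $z_0=\bar z_0$, $z_\ell=\phi(y_\ell)$ and

$$V_\ell=W_\ell+\frac{(y_\ell-W_\ell z_{\ell-1})\,\bar z_{\ell-1}^\top}{\|\bar z_{\ell-1}\|^2}.$$

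Since $z_{\ell-1}-\bar z_{\ell-1}\perp\bar z_{\ell-1}$, we have $V_\ell z_{\ell-1}=y_\ell$. So the block with weights $V$ has pattern $D$ at the input $z_0$, and its output there is $z_T=\bar z_T$.

Moreover $\|V_\ell-\bar V_\ell\|_F\le20\eta$. This gives $\|V_\ell-W_\ell\|_F\le r$ and

$$\|\Pi_D(V)-\Pi_D(\bar V)\|_2\le20\eta\,T\,11^{T-1}\le p_1/2 .$$

Hence $p:=\langle g_T,\Pi_D(V)w_0\rangle\ge p_1/2$.

Every coordinate of every $y_\ell$ has magnitude at least $\eta2^{-d}/\sqrt h$. Changing the input by a vector of norm $(2m)^{-1/2}$ changes each preactivation by at most $11^d(2m)^{-1/2}$. By the assumption on $m$, the inputs $z_0\pm w_0/\sqrt{2m}$ are therefore positive and have pattern $D$.

*The data.* Choose orthonormal vectors $o_0,\dots,o_{2m}$ in the kernel of $B_1$. Let the distribution be uniform on the points $x_i=(o_0+o_i)/\sqrt2$, $1\le i\le2m$, all with label $1$. Given a sample, put $s_i=1$ if $x_i$ occurs in it and $s_i=-1$ otherwise. Define

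$$A_1=B_1+\sqrt2\,z_0o_0^\top+\frac1{\sqrt m}\sum_{i=1}^{2m}s_i\,w_0o_i^\top,\qquad A_{\ell+1}=V_\ell\ \ (1\le\ell\le T),\qquad A_d=\begin{pmatrix}g_T^\top\\0\end{pmatrix}.$$

These weights satisfy the stated norm constraints, and $A_1x_i=z_0+s_iw_0/\sqrt{2m}$. The margin of $f_A$ at $x_i$ is thus $s_ip/\sqrt{2m}$. By (12), it exceeds $\Gamma/\sqrt m$ on the sample if $c$ is small enough. It is negative on all the unsampled points, which carry at least half of the probability. ∎

## References

Allen-Zhu, Zeyuan, Yuanzhi Li, and Zhao Song (2019). "A convergence theory for deep learning via over-parameterization". In: *ICML*. arXiv:1811.03962.

Arora, Sanjeev et al. (2018). "Stronger generalization bounds for deep nets via a compression approach". In: *ICML*.

Bartlett, Peter, Dylan Foster, and Matus Telgarsky (2017). "Spectrally-normalized margin bounds for neural networks". In: *NeurIPS*.

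Bolthausen, Erwin (2014). "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model". In: *Communications in Mathematical Physics* 325.

Catoni, Olivier and Ilaria Giulini (2017). "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression". In: *arXiv:1712.02747*.

Dirksen, Sjoerd et al. (2025). "Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks". In: *arXiv:2506.19695*.

Geuchen, Paul et al. (2023). "Upper and lower bounds for the Lipschitz constant of random neural networks". In: *arXiv:2311.01356*.

Hanin, Boris and Mihai Nica (2020). "Products of many large random matrices and gradients in deep neural networks". In: *Communications in Mathematical Physics* 376.

Hanin, Boris and David Rolnick (2019). "Deep ReLU networks have surprisingly few activation patterns". In: *NeurIPS*. arXiv:1906.00904.

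He, Kaiming et al. (2015). "Delving deep into rectifiers: surpassing human-level performance on ImageNet classification". In: *ICCV*.

Massart, Pascal (1990). "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality". In: *Annals of Probability* 18.

Maurer, Andreas (2004). "A note on the PAC Bayesian theorem". In: *arXiv:cs/0411099*.

Mukherjee, Anirbit, Pushpendre Rastogi, Dan Roy, and Jun Yang. "Improving PAC-Bayes bounds for neural nets".

Nagarajan, Vaishnavh and J. Zico Kolter (2019). "Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience". In: *ICLR*.

Neyshabur, Behnam et al. (2017). "A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks". In: *arXiv:1707.09564*.

Rudelson, Mark and Roman Vershynin (2009). "Smallest singular value of a random rectangular matrix". In: *Communications on Pure and Applied Mathematics* 62.

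Rudelson, Mark and Roman Vershynin (2015). "Small ball probabilities for linear images of high-dimensional distributions". In: *International Mathematics Research Notices*.

Shamir, Ohad (2026). "A sample complexity bound for deep neural networks with Frobenius and operator norm constraints". In: *arXiv:2612.08890*.

Wei, Colin and Tengyu Ma (2019). "Data-dependent sample complexity of deep neural networks via Lipschitz augmentation". In: *NeurIPS*. arXiv:1905.03684.

Wendel, James (1962). "A problem in geometric probability". In: *Mathematica Scandinavica* 11.
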